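# Adversarial perturbation identifies non-Gaussian latent variables in self-supervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-supervised learning (SSL) by aligning two noisy views recovers Gaussian latent variables linearly, but this guarantee fails for other distributions. Alignment also needs a decorrelation term to avoid dimensional collapse. We show that both limitations disappear in high dimension when a norm-bounded adversary chooses the second view, as in the adversarial perturbation based latent reconstruction (APLR) of Chen, Tian and Lee. For every log-concave latent distribution, every near-optimal encoder is close to a rotation of the true latent vector. The error vanishes as the effective dimension grows and the relative budget shrinks. Only the total variance of the representation is normalized: there is no whitening, there are no negative samples, and the latent dimension need not be known. With whitening, the result extends to independent latent variables with smooth multimodal densities. The theorem covers arbitrary injective mixing under latent perturbations, and nonlinear isometric mixing under input perturbations. In contrast, whitened alignment with Gaussian noise can lose all latent coordinates but one. The proof rests on an asymptotically sharp Poincaré inequality for worst-case increments of vector-valued maps, obtained by steering stochastic localization.

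## 1 Introduction

Domain-agnostic SSL replaces hand-designed augmentations by perturbations from an adversarial generator [1, 2]. Chen, Tian and Lee [1] train an encoder to reconstruct the representation of a clean sample from its perturbed version. They derive this task from a linear Gaussian latent variable model, and they find that adversarial noise outperforms Gaussian noise on all their datasets. Two questions remain. Does the nonlinear method still recover the latent variables? What does an adversary provide that random noise does not?

Existing theory fixes the joint distribution of the two views. The bound in [1], like that in [3], needs a gap below one in the Hirschfeld-Gebelein-Rényi (HGR) correlations. A deterministic generator makes the perturbed view a function of the clean one, so on continuous data there is no gap. For random views, Klindt, LeCun and Balestriero [4] prove that whitened alignment recovers Gaussian latent variables up to rotation. They also prove that the Gaussian is the only such distribution among independent latent variables with stationary additive-noise transitions. Without whitening, no fixed augmentation rules out dimensional collapse [5] under an alignment loss, because one best feature does as well as many.

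In this paper we solve the min-max problem itself, asymptotically in the latent dimension. We determine its value and show that all its near-optimal encoders are nearly linear in the latent vector. For log-concave distributions, which may be dependent, anisotropic, skewed or supported on any convex body, the adversary also forces the linear map to be close to an isometry. The main tool is a new functional inequality with a stability term. The recently proved Kannan-Lovász-Simonovits (KLS) conjecture [6] gives its infinitesimal form up to a constant factor. Identification requires the constant $1+o(1)$ and a description of the near-extremal maps, and we prove both.

## 2 The latent reconstruction game

**Generative model** A latent vector $z\in\mathbb R^d$ has law $\mu$, support $\Omega$, mean zero and covariance $\Sigma\succ0$. The learner observes $x=g(z)\in\mathbb R^D$ for an unknown Borel map $g$. For a random vector $u$ we write $\operatorname{Var}u=\mathbb E\|u-\mathbb Eu\|^2$.

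**Adversarial perturbation** The generator may replace $x$ by any point of a set $U(x)$, such as the ball of radius $\epsilon$ around $x$. Borel encoders $\psi,\eta:\mathbb R^D\to\mathbb R^k$ process the perturbed and the clean view. When the generator responds optimally, the adversarial loss of [1] becomes

$$\mathcal L(\psi,\eta)=\mathbb E\sup_{x'\in U(x)}\|\psi(x')-\eta(x)\|^2. \tag{1}$$

If the supremum is not measurable, we take the outer expectation.

**Normalization** To exclude constant encoders, we minimize (1) subject to

$$\mathbb E\,\eta(x)=0,\qquad \operatorname{Var}\eta(x)=\operatorname{tr}\Sigma. \tag{2}$$

The problem is homogeneous, so any other positive variance gives the same solutions up to scale. The learner therefore need not know $\Sigma$. We call $\eta$ *whitened* if it has mean zero and identity covariance, as in the HGR formulation of [1]. Our results apply whether or not $\psi=\eta$ is imposed.

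## 3 Theoretical Analysis

Define the effective dimension, the relative budget and a combined small parameter by

$$r=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2},\qquad \theta=\frac{\epsilon}{\sqrt{\operatorname{tr}\Sigma}},\qquad \kappa=r^{-1/4}+\theta^{2/3}.$$

If $\Sigma=I$, then $r=d$, and $\kappa\to0$ whenever $d\to\infty$ and $\epsilon=o(\sqrt d)$.

**Assumption 3.1** (Latent distribution)**.** *One of the following holds.*

*(a) $\mu$ is log-concave.*

*(b) The coordinates of $z$ are independent with unit variance. Each has a density $e^{w_i}\rho_i$, where $\rho_i$ is log-concave and $w_i$ is a $C^2$ function on its support with $|w_i|\le M$ and $w_i''\le M$.*

After standardization, case (b) includes every positive $C^2$ density on a compact interval, with any number of modes. Throughout, $c,C>0$ are universal constants in case (a) and depend only on $M$ in case (b).

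The second assumption says that the generator can move the latent vector by $\epsilon$ and not by much more.

**Assumption 3.2** (Calibrated budget)**.** *If $z,z'\in\Omega$ and $\|z-z'\|\le\epsilon$, then $g(z')\in U(g(z))$. Moreover, for some $\alpha\ge0$ there is a Borel map $g^\dagger$ with $g^\dagger(g(z))=z$ and*

$$\mathbb E\sup_{x'\in U(g(z))}\|g^\dagger(x')-z\|^2\le(1+\alpha)\epsilon^2.$$

There are two main examples.

* **Latent perturbations.** Let $g$ be any injective Borel map, and let $U(g(z))=\{g(z'):z'\in\Omega,\ \|z'-z\|\le\epsilon\}$. Then $\alpha=0$. This is the worst-case counterpart of the model in [4].
* **Input perturbations.** Let $U(x)$ be the Euclidean ball of radius $\epsilon$. Let $g$ be a $C^1$ embedding with $Dg^\top Dg=I$ whose image is closed and has reach $\rho>\epsilon$. Since $\Omega$ is convex, $g$ is 1-Lipschitz. Projection onto the image is $\rho/(\rho-\epsilon)$-Lipschitz within distance $\epsilon$ [7, Theorem 4.8], and $g^{-1}$ preserves lengths of curves. Their composition gives $1+\alpha=(1-\epsilon/\rho)^{-2}$. Here the loss uses only the distribution of unlabeled data.

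**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, $\kappa\le c$ and $k\ge d$. The infimum of (1) subject to (2) satisfies*

$$(1-C\kappa)\,\epsilon^2\le\inf\mathcal L\le(1+\alpha)\,\epsilon^2. \tag{3}$$

*Let $(\psi,\eta)$ satisfy (2) and $\mathcal L(\psi,\eta)\le(1+\zeta)\epsilon^2$, where $\zeta\ge0$.*

*(i) There is a matrix $W$ with $\mathbb E\|\eta(x)-Wz\|^2\le C(\kappa+\zeta)\operatorname{tr}\Sigma$.*

*(ii) In case (a), there is $O\in\mathbb R^{k\times d}$ with $O^\top O=I$ and*

$$\mathbb E\|\eta(x)-Oz\|^2\le C\sqrt{\kappa+\zeta}\;\operatorname{tr}\Sigma. \tag{4}$$

*(iii) In either case, if $\Sigma=I$, $k=d$ and $\eta$ is whitened, there is an orthogonal $O$ with $\mathbb E\|\eta(x)-Oz\|^2\le C(\kappa+\zeta)\,d$.*

Any minimizer over a class containing $(g^\dagger,g^\dagger)$, padded with zeros, qualifies with $\zeta=\alpha$. The bounds do not depend on the input dimension $D$ or the width $k$. Part (ii) shows that a wide encoder neither collapses nor fills its spare coordinates with nonlinear features, although (2) says nothing about correlations between coordinates.

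The theorem gives a linear probe guarantee with no spectral gap assumption.

**Corollary 3.4.** *In (ii) or (iii), let $\Delta=\mathbb E\|\eta(x)-Oz\|^2/\operatorname{tr}\Sigma$. For the labels $y_w=\operatorname{sign}\langle w,z\rangle$, the linear probe error averaged over a uniform unit vector $w$ is at most $2\sqrt\Delta+C/r$.*

The perturbations need not preserve these labels. If $\Sigma=I$, $\Omega=\mathbb R^d$ and $\epsilon=d^{1/4}$, the generator can flip $y_w$ on all but a $d^{-1/2}$ fraction of the data.

Theorem 3.3 follows from an inequality that does not mention $g$.

**Theorem 3.5.** *Suppose Assumption 3.1 holds and $\kappa\le c$. Let $u,v:\mathbb R^d\to\mathbb R^k$ be Borel, with $u\in L^2(\mu)$. Suppose a Borel function $m$ satisfies $\mathbb Em^2\le\epsilon^2$ and, for $\mu$-almost every $z$,*

$$\|v(z+\delta)-u(z)\|\le m(z)\quad\text{for all }\|\delta\|\le\epsilon. \tag{5}$$

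*Then*

$$\operatorname{Var}u+c\,\min_L\operatorname{Var}(u-Lz)\le(1+C\kappa)\operatorname{tr}\Sigma. \tag{6}$$

*The minimum is over $\|L\|_{\rm op}\le1$ in case (a), and over all matrices in case (b).*

Letting $\epsilon\to0$ shows that, for $r\ge C$ and every Lipschitz $C^1$ map $f$,

$$\operatorname{Var}f\le(1+Cr^{-1/4})\,\operatorname{tr}\Sigma\cdot\mathbb E\|Df\|_{\rm op}^2. \tag{7}$$

The identity map shows that the leading constant $1$ is optimal. Large $r$ is necessary, since the best constant for the exponential distribution on the line is $4$.

The idea of the proof is that the adversary can use noise whose covariance depends on the sample. Stochastic localization [8] supplies covariances under which linear functions are the most stable features. Their traces concentrate, so one budget suffices for almost all samples. Finally, we steer the noise toward the directions that the encoder stretches most, which penalizes unequal singular values. The proofs are in Appendices C and D.

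## 4 Comparison with random noise

For a fixed augmentation, both the alignment loss and the variance are sums over output coordinates. The best single coordinate therefore has a ratio at least as good as the whole encoder. Under (2), there are always near-optimal encoders of rank one.

Whitening prevents this collapse, but one non-Gaussian coordinate can still suppress all the others.

**Proposition 4.1.** *Let $x=z$ have independent coordinates, with $z_1+1$ standard exponential and $z_2,\dots,z_d$ standard Gaussian. Let $x'=x+\sigma n$, where $n\sim\mathcal N(0,I)$ is independent and $0<\sigma\le1$. Among pairs of width $k$ with $\eta$ whitened, suppose $\mathbb E\|\psi(x')-\eta(x)\|^2$ is within a factor $1+\zeta$ of its infimum. Then*

$$\mathbb E\|\eta-\mathbb E[\eta\mid z_1]\|^2\le\zeta k,$$

*and linear regression on $\eta$ explains at most a fraction $(1+\zeta k)/d$ of the variance of $z$.*

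This distribution is isotropic and log-concave, so Theorem 3.3 applies to it with $\alpha=0$. Table 1 collects the bounds.

Table 1: Fraction of the variance of $z$ recovered linearly by the worst $(1+\zeta)$-optimal encoder, for the distribution in Proposition 4.1, $k=d$ and $\zeta>0$.

| | Variance normalization only | Whitening |
|---|---|---|
| Gaussian noise | $\le 1/d$ | $\le 1/d+\zeta$ |
| Adversarial perturbation | $\ge1-C\sqrt{\kappa+\zeta}$ | $\ge1-C(\kappa+\zeta)$ |

## 5 Conclusions

Adversarial latent reconstruction recovers high-dimensional latent variables far beyond the Gaussian model from which it was derived. For log-concave distributions, the adversary also does the work usually assigned to decorrelation.

The results concern the population loss with an optimal generator, and the errors are averaged over latent directions. They need a budget that is nearly Euclidean in the latent space, so they do not cover the $\ell_1$ budget used in the experiments of [1]. We have not optimized the constants or the exponents.

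## A Background

Write $\nu(f)=\int f\,d\nu$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. A probability measure $\nu$ satisfies $\mathrm{PI}(H)$ if $\operatorname{Var}_\nu f\le\nu(\nabla f^\top H\nabla f)$ for all Lipschitz $f$. This implies $\operatorname{Cov}\nu\preceq H$. We use the following known facts.

* **(F1)** If the density of $\nu$ is $\exp(-z^\top Bz/2)$ times a log-concave function, with $B\succ0$, then $\nu$ satisfies $\mathrm{PI}(B^{-1})$ [9].
* **(F2)** A log-concave measure with covariance $A$ satisfies $\mathrm{PI}(C\|A\|_FI)$. This is the isoperimetric bound of [10] combined with Cheeger's inequality.
* **(F3)** If $\xi$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}(\xi^\top Q\xi)\le8\|Q\|_F^2$ for symmetric $Q$ [11, Theorem 1.2]. Any universal constant would suffice here, and one also follows from [6].
* **(F4)** Multiplying a density by $e^w$ with $|w|\le M$ and renormalizing turns $\mathrm{PI}(H)$ into $\mathrm{PI}(e^{2M}H)$. A product of measures on the line satisfying $\mathrm{PI}(p_i)$ satisfies $\mathrm{PI}(\operatorname{diag}p_i)$ [12].
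* **(F5)** The function $(y,A)\mapsto y^\top A^{-1}y$ is jointly convex for $A\succ0$. In particular, the harmonic mean of positive definite matrices is at most their arithmetic mean.

For a scalar $f$ of mean zero, (F3) implies

$$\|\mathbb E[f\,\xi\xi^\top]\|_F^2\le8\,\mathbb Ef^2. \tag{8}$$

To see this, put $Q=\mathbb E[f\xi\xi^\top]$ and apply Cauchy-Schwarz to $\|Q\|_F^2=\operatorname{Cov}(f,\xi^\top Q\xi)$.

## B Related methods

**Identifiability in SSL.** The closest result is [4], which includes an approximate version for Gaussian latent variables. Nicollier et al. [13] extend it to manifolds and densities whose coordinates span the first nonconstant eigenspace of the associated diffusion. Contrastive and distribution-matching objectives can identify non-Gaussian latent variables when the conditional law of a pair has a prescribed form that the model matches [14, 15]. Local isometry is used for disentanglement in [16]. Tamkin et al. [17] show in a linear model that corrupting one feature can speed up the learning of others. Our loss uses squared error alone, and no law of the pairs is prescribed.

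**Maximum variance unfolding.** Maximizing variance over 1-Lipschitz maps recovers isometric embeddings of convex sets [18]. On graphs it is dual to a fastest mixing problem [19]. Under a uniform Lipschitz bound, $\operatorname{Var}f\le\operatorname{tr}\Sigma$ follows at once from pairwise distances. A per-sample adversary controls only an average of local increments, for which that bound is false in low dimension. The scalar version of this average defines the constant $\lambda_\infty$ of [20], and its vector version on graphs appears in [21].

**Functional inequalities.** Moment maps give a weighted Poincaré inequality with linear extremizers and a weight of mean $\Sigma$ [22]. A hard budget needs more than control of the mean weight. With $K=0$, the process in Appendix C is Eldan's [8], as is the use of accumulated convexity to bound its covariance at later times. Other choices of driving matrix appear in [23, 24]. We add an encoder-dependent control that preserves the trace, together with the stability analysis.

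## C Proof of the main theorem

We prove Theorem 3.5 and then deduce Theorem 3.3. Sections C.2 to C.5 treat case (a), and Section C.6 gives the changes for case (b).

### C.1 From a Poincaré inequality to a hard budget

**Lemma C.1.** *Let $\nu$ satisfy $\mathrm{PI}(H)$ with $H\succ0$. Let $u,v$ be bounded and satisfy (5) for $\nu$-almost every $z$. Then*

$$\operatorname{Var}_\nu u\le\big(\sqrt{\Lambda(H)}+\epsilon\big)^2\,\frac{\nu(m^2)}{\epsilon^2},\qquad \Lambda(H)=\operatorname{tr}H+74(\operatorname{tr}H)^{1/3}\|H\|_F^{2/3}.$$

*Proof.* We smooth $v$ with a truncated Gaussian. Put $\tau=\operatorname{tr}H$ and $\omega=(\|H\|_F/\tau)^{2/3}\le1$. Let $y$ be standard Gaussian with density $\gamma$, and let $q=y^\top Hy-\tau$. For a unit vector $a$, write $y_a=\langle a,y\rangle$. In an eigenbasis of $H$ one computes

$$\mathbb Eq^2=2\omega^3\tau^2,\qquad \mathbb E[q^2y_a^2]=2\|H\|_F^2+8\|Ha\|^2\le10\,\omega^3\tau^2.$$

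Let $\chi(y)$ equal $1$ for $q\le2\omega\tau$, equal $0$ for $q\ge4\omega\tau$, and be linear in $q$ in between. Then $1-\chi^2\le q^2/(2\omega\tau)^2$ and $|\partial_a\chi|\le|\langle Ha,y\rangle|/(\omega\tau)$. Hence

$$Z:=\mathbb E\chi^2\ge1-\omega/2,\qquad \mathbb E[\chi^2y_a^2]\ge1-\tfrac52\omega,\qquad \mathbb E(\partial_a\chi)^2\le\omega.$$

The density $p=\chi^2\gamma/Z$ is Lipschitz and compactly supported. Gaussian integration by parts gives

$$\int\frac{(\partial_ap)^2}{p}=\frac{\mathbb E(2\partial_a\chi-\chi y_a)^2}{Z}=\frac{4\mathbb E(\partial_a\chi)^2+2Z-\mathbb E[\chi^2y_a^2]}{Z}\le1+14\omega. \tag{9}$$

Set $s^2=\epsilon^2/((1+4\omega)\tau)$, so that $\|sH^{1/2}y\|\le\epsilon$ on the support of $p$. The function $\tilde v(z)=\int v(z+sH^{1/2}y)p(y)\,dy$ is Lipschitz, and $\|\tilde v-u\|\le m$ almost everywhere. Since $\int\nabla p=0$,

$$s\,D\tilde v(z)H^{1/2}=-\int\big(v(z+sH^{1/2}y)-u(z)\big)\nabla p(y)^\top dy.$$

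By (9) and Cauchy-Schwarz, $\|\int f\nabla p\|^2\le(1+14\omega)\int f^2p$ for scalar $f$. Applying this to each row gives

$$\|D\tilde v\,H^{1/2}\|_F^2\le(1+14\omega)(1+4\omega)\,\tau m^2/\epsilon^2\le\Lambda(H)\,m^2/\epsilon^2.$$

Apply $\mathrm{PI}(H)$ to each coordinate of $\tilde v$ and use the triangle inequality in $L^2(\nu)$. ∎

### C.2 Reduction to bounded encoders

We may assume that $\mu$ has compact support. Otherwise, condition on a large cube and multiply $u,v,m$ by a factor tending to one to retain $\mathbb Em^2\le\epsilon^2$. All quantities in (6) converge as the cube grows. The mean of $z$ plays no role in (6).

Rescale so that $\operatorname{tr}\Sigma=1$. Then

$$\|\Sigma\|_F^2=1/r\le\kappa^4,\qquad \epsilon^2\le\kappa^3. \tag{10}$$

Call the given maps $u_0,v_0$, and shift both by the same vector so that $\mathbb Eu_0=0$.

**Lemma C.2.** *The standard deviation of $\|u_0\|$ is at most $C\kappa$.*

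*Proof.* Let $f=\min(\|v_0\|,n)$, and let $f_t(z)$ be its supremum over the closed ball of radius $t$ around $z$. Put $\tilde f=\frac2\epsilon\int_0^{\epsilon/2}f_t\,dt$. If $\|z-z'\|=s\le\epsilon/4$, then $f_t(z')\le f_{t+s}(z)$, and likewise with $z,z'$ exchanged. Shifting the integration variable shows that $|\tilde f(z)-\tilde f(z')|$ is at most $2s/\epsilon$ times the oscillation of $f$ on the $\epsilon$-ball around $z$.

Thus $\tilde f$ is Lipschitz, and (5) gives, almost everywhere,

$$\|\nabla\tilde f\|\le4m/\epsilon,\qquad |\tilde f-\min(\|u_0\|,n)|\le m.$$

By (F2), the standard deviation of $\min(\|u_0\|,n)$ is at most $\epsilon+Cr^{-1/4}$. Let $n\to\infty$. ∎

Let $R=\mathbb E\|u_0\|$, and let $u,v$ be the projections of $u_0,v_0$ onto the centered ball of radius $R$. Projection is 1-Lipschitz, so (5) still holds. By Lemma C.2,

$$\|u-u_0\|_{L^2(\mu)}\le C\kappa,\qquad R\le\sqrt{\operatorname{Var}u_0}\le\sqrt{\operatorname{Var}u}+C\kappa. \tag{11}$$

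### C.3 Steered localization

For $\ell\in\mathbb R^d$ and symmetric $B$, let $\nu$ be the probability measure proportional to $\exp(\langle\ell,z\rangle-z^\top Bz/2)\mu(dz)$. Denote its mean by $a$ and its covariance by $A\succ0$. Define

$$\xi=A^{-1/2}(z-a),\qquad J=\nu(u\xi^\top),\qquad N=\operatorname{Var}_\nu u-\|J\|_F^2.$$

Thus $N$ is the squared distance from $u$ to the affine maps in $L^2(\nu)$. The control $K$ is given by

$$\lambda=\frac{\|J\|_F^2}{\operatorname{tr}A},\qquad X=J^\top J-\lambda A,\qquad F=X\Big(X^2+\frac{\kappa^2}{d^2}I\Big)^{-1/2},\qquad K=\frac14\Big(\frac{\operatorname{tr}AF}{\operatorname{tr}A}I-F\Big).$$

All these quantities are smooth in $(\ell,B)$. We have $\operatorname{tr}X=0$ and $\|F\|_{\rm op}\le1$. Together with $x^2/\sqrt{x^2+b^2}\ge|x|-b$ for $b>0$, this gives

$$\|K\|_{\rm op}\le\tfrac12,\qquad\operatorname{tr}AK=0,\qquad G:=-\operatorname{tr}(J^\top JK)=\tfrac14\operatorname{tr}XF\ge\tfrac14(\|X\|_*-\kappa)_+. \tag{12}$$

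We use this control for $t\le1$, and set $K_t=0$ and $G_t=0$ afterwards. Let $\Gamma_t=(I+K_t)^{1/2}$, and let $\beta$ be a standard Brownian motion in $\mathbb R^d$. Starting from $(\ell_0,B_0)=(0,0)$, solve

$$\dot B_t=A_t^{-1/2}\Gamma_t^2A_t^{-1/2},\qquad d\ell_t=A_t^{-1/2}\Gamma_t\,d\beta_t+\dot B_ta_t\,dt.$$

Write $\mu_t$ for the resulting measure. Until the end of Section C.6, $\mathbb E$ averages over $\beta$, and $\operatorname{Var}u$ still refers to $\mu$. For bounded $f$, Itô's formula gives

$$d\mu_t(f)=\langle\Gamma_t\,\mu_t(f\xi),d\beta_t\rangle. \tag{13}$$

Put $\Theta_j=\mu_t\big(\xi\xi^\top(\Gamma_t\xi)_j\big)$. Applying (13) to the first two moments yields

$$dA_t=A_t^{1/2}\Big(\sum_j\Theta_j\,d\beta_t^j-\Gamma_t^2\,dt\Big)A_t^{1/2}. \tag{14}$$

Each $\mu_t$ is log-concave, and $\Gamma_t^2\preceq\frac32I$. From (8), and from (F3) with Bessel's inequality, we get respectively

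$$\sum_j\Theta_j^2\preceq12I,\qquad\sum_j(\operatorname{tr}Q\Theta_j)^2\le12\|Q\|_F^2\quad(Q\text{ symmetric}). \tag{15}$$

The drift of $A_t^{-1}$ is $A_t^{-1/2}(\Gamma_t^2+\sum_j\Theta_j^2)A_t^{-1/2}\preceq14A_t^{-1}$. Hence $e^{-14t}\operatorname{tr}A_t^{-1}$ is a nonnegative local supermartingale, and it is almost surely bounded up to any explosion time. The coefficients of the equation for $(\ell,B)$ are then bounded along the path on finite intervals, so there is no explosion. It follows that

$$\mathbb E\mu_t=\mu,\qquad \mathbb EA_t^{-1}\preceq e^{14t}\Sigma^{-1}. \tag{16}$$

Let $S_t=e^tA_t$ and $P_t=\operatorname{tr}S_t$. By (14), the drift of $S_t$ is $-S_t^{1/2}K_tS_t^{1/2}$, which has trace zero. Compact support makes $P_t$ bounded on finite intervals. So $P_t$ is a martingale, with $P_0=1$ and

$$d[P]_t\le12\|S_t\|_F^2\,dt\le12P_t^2\,dt. \tag{17}$$

Set $T=\log(1/\kappa)$. We may assume $T\ge2$.

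**Lemma C.3.** *For all $t$, $\mathbb E\|S_t\|_F^2\le C/r$. Moreover, $\mu_T$ satisfies $\mathrm{PI}(\kappa H)$ for a random $H\succ0$ with*

$$\mathbb E\operatorname{tr}H\le1+C\kappa,\qquad\mathbb E(\operatorname{tr}H-\mathbb E\operatorname{tr}H)^2\le CT/r,\qquad\mathbb E\|H\|_F^2\le C/r. \tag{18}$$

*Proof.* Since $\operatorname{tr}(S\Theta S\Theta)\le\operatorname{tr}(S^2\Theta^2)$ for symmetric matrices, the drift of $\|S_t\|_F^2$ is

$$-2\operatorname{tr}(S_t^2K_t)+\sum_j\operatorname{tr}(S_t\Theta_jS_t\Theta_j)\le13\|S_t\|_F^2.$$

Gronwall's inequality proves the first claim for $t\le1$.

For $t>1$, (F1) gives $\dot B_t=A_t^{-1}\succeq B_t$, so $e^{-t}B_t$ is nondecreasing. Also $B_1\succeq\frac12\int_0^1A_s^{-1}ds$. By (F5),

$$S_t\preceq e^tB_t^{-1}\preceq eB_1^{-1}\preceq2e\int_0^1A_s\,ds.$$

The Frobenius norm is monotone on positive semidefinite matrices, so the first claim holds for all $t$. By (17), $\mathbb E(P_t-1)^2\le Ct/r$.

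Let $\bar S=(e^T-e)^{-1}\int_1^Te^sS_s\,ds$ and $H=\bar S/(1-e\kappa)$. Since $B_T\succeq\int_1^Te^sS_s^{-1}ds$, (F5) gives

$$B_T^{-1}\preceq\frac{\bar S}{e^T-e}=\frac{\kappa\bar S}{1-e\kappa}. \tag{19}$$

Now (F1) gives $\mathrm{PI}(\kappa H)$. As $\bar S$ is an average of the $S_s$, the bounds (18) follow from Jensen's inequality. ∎

### C.4 The sharp constant

Let $V_t=e^t\operatorname{Var}_{\mu_t}u$. By (13), the drift of $\operatorname{Var}_{\mu_t}u$ is $-\|J_t\Gamma_t\|_F^2=-\|J_t\|_F^2+G_t$. All these terms are bounded, so

$$\mathbb EV_t=\operatorname{Var}u+\int_0^te^s\,\mathbb E(N_s+G_s)\,ds. \tag{20}$$

We next bound $\mathbb EV_T$ from above. Put $E_T=\mu_T(m^2)/\epsilon^2$, so that $\mathbb EE_T\le1$. Lemma C.1, the homogeneity of $\Lambda$ and (10) give

$$V_T\le\big(\sqrt{\Lambda(H)}+\kappa\big)^2E_T\le\big((1+\kappa)\Lambda(H)+2\kappa\big)E_T.$$

With $\tau=\operatorname{tr}H$, the arithmetic-geometric mean inequality gives

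$$\tau^{1/3}\|H\|_F^{2/3}\le\kappa\tau+\kappa+\frac{\|H\|_F^2}{\kappa^2},\qquad\tau\le\mathbb E\tau+\kappa+\frac{(\tau-\mathbb E\tau)^2}{\kappa}.$$

Hence $V_T\le(b+Y)E_T$, where $b=1+C\kappa$ and

$$Y=C\Big(\frac{(\tau-\mathbb E\tau)^2}{\kappa}+\frac{\|H\|_F^2}{\kappa^2}\Big),\qquad\mathbb EY\le C(T\kappa^3+\kappa^2)\le C\kappa^2.$$

The variables $Y$ and $E_T$ may be correlated. Boundedness of $u$ removes this difficulty, because $V_T\le R^2/\kappa$ and so

$$V_T=\frac{b}{b+Y}V_T+\frac{Y}{b+Y}V_T\le bE_T+\frac{R^2Y}{\kappa}.$$

With (20), we obtain $\operatorname{Var}u\le\mathbb EV_T\le1+C(1+R^2)\kappa$. For small $\kappa$, this and (11) force $R\le2$. Therefore

$$\mathbb EV_t\le\mathbb EV_T\le1+C_1\kappa\quad(t\le T). \tag{21}$$

Define $\varrho=1+(C_1+1)\kappa-\operatorname{Var}u$. Then

$$\varrho\ge\kappa,\qquad\int_0^1\mathbb E(N_t+G_t)\,dt\le\varrho. \tag{22}$$

### C.5 Stability

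**The encoder is nearly affine.** We show that $N_t$ cannot decay quickly. Fix a coordinate $f$ of $u$, and let $\phi=(1,z)$, $\Phi=\mu_t(\phi\phi^\top)$ and $y=\mu_t(f\phi)$. The contribution of $f$ to $N_t$ is $\mu_t(f^2)-y^\top\Phi^{-1}y$, a smooth function of martingales.

Under an increment $(\dot y,\dot\Phi)$, the second-order term of $y^\top\Phi^{-1}y$ is

$$\|\Phi^{-1/2}(\dot y-\dot\Phi\Phi^{-1}y)\|^2.$$

Let $h=f-\phi^\top\Phi^{-1}y$ be the residual. For the coefficient of $d\beta^j$ in (13), we have $\dot y-\dot\Phi\Phi^{-1}y=\mu_t(h\phi\,(\Gamma_t\xi)_j)$. The second-order term is thus the squared norm of the projection of $h(\Gamma_t\xi)_j$ onto the affine functions. That function has mean zero, because $h$ is orthogonal to affine functions. Summing over $j$, the drift of the contribution of $f$ is

$$-\|\mu_t(h\xi\xi^\top)\Gamma_t\|_F^2\ge-12\,\mu_t(h^2),$$

by (8). Summing over coordinates and using that $N_t$ is bounded gives $\mathbb EN_t\ge e^{-12t}N_0$. If $W$ is the regression matrix of $u$ on $z$ under $\mu$, then (22) yields

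$$\operatorname{Var}(u-Wz)=N_0\le C\varrho. \tag{23}$$

**The linear part is nearly a contraction.** By (12) and (22), there is a deterministic $s\in[0,1]$ with $\mathbb E\|X_s\|_*\le5\varrho$. We work at time $s$ and drop the subscript. Let $X_+$ be the positive part of $X$, so that

$$J^\top J\preceq Q:=\lambda A+X_+.$$

We use an explicit form of Douglas's factorization [25]. If $\lambda>0$, put $L'=\lambda JQ^{-1}A^{1/2}$, so that $J-L'A^{1/2}=JQ^{-1}X_+$. Each of $JQ^{-1/2}$, $\sqrt\lambda\,Q^{-1/2}A^{1/2}$ and $Q^{-1/2}X_+^{1/2}$ has operator norm at most one. Hence

$$\|L'\|_{\rm op}\le\sqrt\lambda,\qquad\|J-L'A^{1/2}\|_F^2\le\operatorname{tr}X_+. \tag{24}$$

If $\lambda=0$, then $J=0$ and $L'=0$ satisfies (24).

By Bessel's inequality, $\|J-WA^{1/2}\|_F^2\le\operatorname{Var}_{\mu_s}(u-Wz)$, and the right side has expectation at most $N_0$. Thus $\mathbb E\|(W-L')A^{1/2}\|_F^2\le C\varrho$.

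Now let $\bar L=\mathbb EL'$. By (17), the drift of $P_t^{-2}$ is at most $36P_t^{-2}$, so $\mathbb EP_s^{-2}\le C$ and

$$\mathbb EP_s^{-1}\le1+\big(\mathbb E(P_s-1)^2\;\mathbb EP_s^{-2}\big)^{1/2}\le1+C\kappa.$$

Since $\lambda\le V_s/P_s$, (21) and (24) show that $\bar L$ exists and

$$\|\bar L\|_{\rm op}\le\big(\mathbb EV_s\;\mathbb EP_s^{-1}\big)^{1/2}\le1+C\kappa.$$

By (F5), every row $y^\top$ of $W-L'$ satisfies $(\mathbb Ey)^\top(\mathbb EA^{-1})^{-1}(\mathbb Ey)\le\mathbb E[y^\top Ay]$. With (16), this gives $\|(W-\bar L)\Sigma^{1/2}\|_F^2\le C\varrho$.

The contraction $L=\bar L/\max(1,\|\bar L\|_{\rm op})$ is within $C\kappa$ of $\bar L$ in operator norm. Consequently

$$\operatorname{Var}(u-Lz)=N_0+\|(W-L)\Sigma^{1/2}\|_F^2\le C\varrho.$$

By the definition of $\varrho$, this is (6) for $u$. Both variances in (6) are bounded, so by (11) they change by at most $C\kappa$ when $u$ is replaced by $u_0$. This proves Theorem 3.5 in case (a).

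### C.6 Independent coordinates

In case (b), take $K_t=0$ throughout. Then $\mu_t$ is a product measure whose factors evolve independently. We only need (23), so it suffices to replace (F2), (F3) and the second claim of Lemma C.3. We work in the original scale, where the variances lie in $[1/2,2]$ after conditioning on a large cube.

Each factor of $\mu_t$ is a log-concave measure reweighted by $e^{w_i}$, and the two variances differ by a factor at most $e^{2M}$. By (F2) on the line and (F4), $\mu_t$ satisfies $\mathrm{PI}(CA_t)$. This replaces (F2). Applied to quadratic forms, it also gives (F3) with $C$ in place of $8$.

Fix a coordinate, and write $b_t$, $A_t$ and $S_t$ for its diagonal entries of $B_t$, $A_t$ and $S_t$. By (F1) and (F4), its factor satisfies $\mathrm{PI}(p_t)$ with

$$p_t=\min\Big\{\frac{C_0}{b_t},\frac1{(b_t-M)_+}\Big\}\le\frac1{b_t}+\frac{C}{b_t^2},\qquad C_0=e^{2M}.$$

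Hence $\dot b_t=1/A_t\ge\max(b_t/C_0,\;b_t-M)$. So $b_t\ge M+1$ by the time $t_1=1+C_0\log_+((M+1)/b_1)$, and $b_t-M\ge e^{t-t_1}$ afterwards. Whether $T\le t_1$ or $T>t_1$, it follows that

$$e^T/b_T\le C(1+1/b_1)^{C_0+1}.$$

Now $1/b_1\le\int_0^1S_t\,dt$, and $S_t$ is a positive martingale with $d[S]_t\le CS_t^2dt$. Every fixed moment of $1/b_1$ is therefore bounded, and $\mathbb E(e^T/b_T)^2\le C$.

Put $H_{ii}=e^Tp_T$. Inequality (19) did not use log-concavity, and it gives $\mathbb E[e^T/b_T]\le\operatorname{Var}z_i/(1-e\kappa)$. Since $H_{ii}\le e^T/b_T+C\kappa(e^T/b_T)^2$ and $H_{ii}\le C_0e^T/b_T$,

$$\mathbb EH_{ii}\le(1+C\kappa)\operatorname{Var}z_i,\qquad\mathbb EH_{ii}^2\le C.$$

The $H_{ii}$ are independent, and $\mu_T$ satisfies $\mathrm{PI}(\kappa\operatorname{diag}H_{ii})$ by (F4). Rescaling to $\operatorname{tr}\Sigma=1$ gives (18). The proof of (23) now applies, with constants depending on $M$. Passing from $u$ to $u_0$ as before proves Theorem 3.5 in case (b). ∎

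### C.7 Proof of Theorem 3.3

The pair $(g^\dagger,g^\dagger)$, padded with zeros, gives the upper bound in (3).

Rescale to $\operatorname{tr}\Sigma=1$, and let $\Pi$ be the projection onto the closed convex set $\Omega$. Put $u=\eta\circ g\circ\Pi$ and $v=\psi\circ g\circ\Pi$. For $z\in\Omega$ we have $\|\Pi(z+\delta)-z\|\le\|\delta\|$. By Assumption 3.2, (5) therefore holds with $\mathbb Em^2\le\mathcal L(\psi,\eta)$.

Suppose $\mathcal L\le(1+\zeta)\epsilon^2$ for some $\zeta>-1$. Applying Theorem 3.5 to $(u,v)/\sqrt{1+\zeta}$ gives $(1+\zeta)^{-1}\le1+C\kappa$, which is the lower bound in (3).

For the remaining claims assume $0\le\zeta\le1$, as they are trivial for larger $\zeta$. The same application and the triangle inequality give a matrix $L$ with

$$\varrho':=\mathbb E\|u-Lz\|^2\le C(\kappa+\zeta).$$

This is (i).

In case (a), $L$ is a contraction. Write $L=O|L|$ with $O^\top O=I$ and $0\preceq|L|\preceq I$. Since $\operatorname{Var}u=1$,

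$$\mathbb E\|(O-L)z\|^2=\operatorname{tr}\big(\Sigma(I-|L|)^2\big)\le\operatorname{tr}\big(\Sigma(I-|L|^2)\big)=1-\operatorname{Var}(Lz)\le2\sqrt{\varrho'}.$$

This proves (ii).

For (iii), return to the scale $\Sigma=I$ and let $W=\mathbb E[uz^\top]$. Both vectors are whitened, so $\|W\|_{\rm op}\le1$. Therefore

$$\min_O\mathbb E\|u-Oz\|^2=2d-2\|W\|_*\le2d-2\|W\|_F^2=2\,\mathbb E\|u-Wz\|^2.$$

As $W$ is the regression matrix, (i) completes the proof. ∎

## D Additional proofs

### D.1 Proof of Corollary 3.4

Rescale to $\operatorname{tr}\Sigma=1$. Let $\hat z=O^\top\eta(x)$, so that $\mathbb E\|\hat z-z\|^2\le\Delta$, and use the probe $\operatorname{sign}\langle w,\hat z\rangle$. A uniform hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$. For fixed $z$, the probability of error is therefore at most $\min(1,\|\hat z-z\|/\|z\|)$.

By (F3) in case (a), or by independence and bounded fourth moments in case (b), $\operatorname{Var}\|z\|^2\le C/r$. Hence $\Pr(\|z\|<1/2)\le C/r$. On the complementary event the error is at most $2\|\hat z-z\|$, whose mean is at most $2\sqrt\Delta$. ∎

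### D.2 Proof of Proposition 4.1

After minimizing over $\psi$, the loss is $\sum_i\langle\eta_i,\mathsf L\eta_i\rangle$, where $\langle f,\mathsf Lf\rangle=\mathbb E\operatorname{Var}(f(z)\mid x')$. By independence, $I-\mathsf L$ is a tensor product of positive contractions that fix constants. So $\mathsf L$ preserves the space $\mathcal H_1$ of centered functions of $z_1$, and the space $\mathcal H_2$ of functions with $\mathbb E[f\mid z_1]=0$.

Put $a=\sigma^2/4$. The squared maximal correlation of the Gaussian block is $1/(1+\sigma^2)$, so $\mathsf L\succeq\sigma^2/(1+\sigma^2)\ge2a$ on $\mathcal H_2$.

For the exponential coordinate, let $f_j(t)=e^{t/2}\mathbf 1_{[j,2j]}(t)/\sqrt j$. With $t=z_1+1$ and $t'=t+\sigma n_1$, direct integration gives

$$\mathbb Ef_j(t)^2=1,\qquad\mathbb E[f_j(t)f_j(t')]\to e^{\sigma^2/8},\qquad\mathbb Ef_j(t')^2\le e^{\sigma^2/2}.$$

Predicting $f_j(t)$ by a multiple of $f_j(t')$ shows that $\limsup_j\langle f_j,\mathsf Lf_j\rangle\le1-e^{-a}<a$. The $f_j$ converge weakly to zero. Hence the spectral subspace of $\mathsf L|_{\mathcal H_1}$ for $[0,a]$ is infinite-dimensional.

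Let $\Pi_2$ project onto $\mathcal H_2$. On centered functions, $\mathsf L$ and $\mathsf L-a\Pi_2$ then have the same min-max values, namely those of $\mathsf L|_{\mathcal H_1}$. By Ky Fan's principle, the infimum $\mathrm{OPT}$ of the loss is at most $ka$, and

$$\mathrm{OPT}\le\sum_i\langle\eta_i,(\mathsf L-a\Pi_2)\eta_i\rangle\le(1+\zeta)\,\mathrm{OPT}-a\sum_i\|\Pi_2\eta_i\|^2.$$

Thus $\sum_i\|\Pi_2\eta_i\|^2\le\zeta k$, which is the first claim. Since $z_2,\dots,z_d$ are orthonormal in $\mathcal H_2$, Bessel's inequality bounds the explained variance $\sum_{i,j}(\mathbb E\,\eta_iz_j)^2$ by $1+\zeta k$. ∎
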